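# NONNEGATIVE WEIGHTS GIVE THE POINTWISE MINIMAX RATE FOR REGRESSION CURVES IN TREE SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Beta kernel smoothers use nonnegative weights and remove boundary bias at the cost of a boundary variance of larger order. We show that for responses in tree spaces no estimator, linear or not, escapes the resulting loss of accuracy. The model has a fixed design, independent responses, and known bounds on the variances and on the first and second order smoothness of the Fréchet mean. Let $\Lambda(x)$ be the smallest maximum mean squared error at $x$ of a linear smoother with nonnegative weights in the real-valued problem. For one covariate and any separable Hadamard space containing three half-lines joined as a tripod, the minimax risk at $x$ lies between $0.3\Lambda(x)$ and $28\Lambda(x)$. This holds for every design and every $x$, and covers phylogenetic tree spaces with four or more leaves. For $k$ covariates and responses in a metric tree containing such a tripod, the same is true with an upper constant of order $k$, and this order is sharp. For equally spaced designs on an interval, the minimax rate in these spaces is $n^{-4/5}$ in the interior but $n^{-2/3}$ at the end points.

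*Key words and phrases:* Beta kernels, boundary effects, Fréchet regression, Hadamard space, minimax risk, nonnegative weights.

## 1. Introduction

Following Brown and Chen (1999), Chen (2000) estimated a regression curve on $[0,1]$ with beta densities as kernels. The weights are nonnegative, so the estimate stays within the range of the data, and the bias has the same order everywhere. The variance, however, is of larger order near the end points. The local linear smoother has no such defect (Fan and Gijbels (1992)), because its negative weights allow it to extrapolate; see Das and Politis (2020). Bertin and Klutchnikoff (2011) found further limitations of beta kernels in density estimation. Since a local linear estimate can be truncated to the required range, one may ask whether the risk of nonnegative weights measures anything more than the cost of a self-imposed constraint.

For real Gaussian responses, linear smoothers with signed weights are known to determine the pointwise minimax risk up to a constant (Donoho and Liu (1991), Donoho (1994)). This paper shows that nonnegative weights play the same role when the responses lie in a space whose geodesics branch. The main example is the space of phylogenetic trees of Billera, Holmes and Vogtmann (2001).

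Regression with responses in a metric space has been studied by many authors. Petersen and Müller (2019) and Schötz (2022) obtained the classical rates for local Fréchet regression under entropy conditions and smoothness of the conditional distributions. Lin and Müller (2021) treated curves of bounded variation under a global loss. Schötz (2026) and Im and Kurisu (2026) removed the entropy conditions for kernel weighted Fréchet means. The latter authors obtained the second order minimax rate at an interior point when the design density and the conditional Fréchet function are smooth. Here, as in Chen's model, only the mean and the variance of each response are constrained. We know of no earlier determination of the minimax risk in tree spaces under this model at a boundary point or for an arbitrary design.

Let $\Lambda(x)$ be the minimax risk of nonnegative linear smoothers for real responses, and let $R_H(x)$ be the minimax risk of all estimators for responses in a separable Hadamard space $H$. For any fixed design, with independent responses and known smoothness and variance bounds, we prove three results.

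1. With one covariate, $R_H(x)\le28\Lambda(x)$ for every $H$.
2. With any number of covariates, $R_H(x)\ge0.3\Lambda(x)$ if $H$ contains an infinite tripod.
3. With $k$ covariates, $R_H(x)\le Ck\Lambda(x)$ if $H$ is a metric tree. The order of the factor $k$ cannot be improved.

The upper bounds cannot be obtained by inserting the best weights into a Fréchet mean, as an example in Section 5 shows.

Several tools come from elsewhere. The maximum principle for the distance between two maps is taken from the theory of harmonic maps (Korevaar and Schoen (1993)). Replacing one observation by an independent copy is a device of Bousquet and Elisseeff (2002), used for Fréchet means by Escande (2024). The lower bound is a one-sided version of the modulus argument of Donoho and Liu, and the estimator for trees is built from pairwise comparisons in the manner of Birgé (2006).

Section 2 gives the model and a spline estimator, whose risk is bounded in Section 3. Section 4 proves the lower bound. Section 5 treats several covariates, and Section 6 returns to the beta kernel and local linear smoothers. Technical derivations are in the Appendix.

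## 2. The Model and a Spline Estimator

Let $(H,d)$ be a separable Hadamard space, that is, a complete separable geodesic space in which
$$d^2(z,[p,q]_t)\le(1-t)d^2(z,p)+td^2(z,q)-t(1-t)d^2(p,q).\tag{2.1}$$
Here $[p,q]_t$ is the point at fraction $t$ along the geodesic $[p,q]$. The Fréchet mean $\mu$ of a square integrable random point $Y$ is the unique minimiser of $Ed^2(Y,\cdot)$. We use the following facts from Sturm (2003):
$$d([p,q]_t,[p',q']_t)\le(1-t)d(p,p')+td(q,q'),\tag{2.2}$$
$$d^2(y,z')+d^2(y',z)-d^2(y,z)-d^2(y',z')\le2d(y,y')d(z,z'),\tag{2.3}$$
$$Ed^2(Y,z)\ge Ed^2(Y,\mu)+d^2(z,\mu).\tag{2.4}$$
Also, if $\bar p$ and $\bar q$ are the Fréchet means of points $p_i$ and $q_i$ under the same probability weights $w_i$, then
$$d(\bar p,\bar q)\le\sum_iw_id(p_i,q_i).\tag{2.5}$$

Let $D\subset\mathbb R^k$ be compact and convex with nonempty interior. Let $\mathcal M(H)$ be the class of maps $m:D\to H$ such that, for all $y,y'\in D$ and $t\in[0,1]$,
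$$\begin{aligned}d\{m(y),m(y')\}&\le\ell|y-y'|,\\ d\{m((1-t)y+ty'),[m(y),m(y')]_t\}&\le\tfrac12Lt(1-t)|y-y'|^2.\end{aligned}\tag{2.6}$$
For a smooth real curve these conditions say that $|m'|\le\ell$ and $|m''|\le L$. Our standing assumptions are

(i) the design points $x_1,\dots,x_n\in D$ are fixed, and ties are allowed;

(ii) $Y_1,\dots,Y_n$ are independent, and $Y_i$ has Fréchet mean $m(x_i)$ for some $m\in\mathcal M(H)$;

(iii) $Ed^2\{Y_i,m(x_i)\}\le\sigma_i^2$;

(iv) the positive constants $\ell,L,\sigma_i$ are known, and $L\,\mathrm{diam}(D)\le\ell$. $\qquad$ (2.7)

The minimax risk $R_H(x)$ is the infimum over all estimators of the supremum of $Ed^2\{\hat m(x),m(x)\}$ over this model.

For real responses and a probability vector $w$, the smoother $\sum_iw_iY_i$ has maximum bias and variance
$$B(w)=\sup_{g\in\mathcal M(\mathbb R)}\Big|\sum_iw_ig(x_i)-g(x)\Big|,\qquad V(w)=\sum_iw_i^2\sigma_i^2.$$
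The best risk available from nonnegative weights is thus
$$\Lambda(x)=\min_w\{B(w)^2+V(w)\}.\tag{2.8}$$

We now take $D=[0,1]$ and define the first estimator. Let the knots $0=t_0<\dots<t_J=1$ consist of the design points and the two end points. For positive $\rho_1,\dots,\rho_n$, let $\hat m_1$ minimise
$$\sum_{i=1}^n\rho_id^2\{Y_i,z(x_i)\}+\sum_{j=1}^J\frac{d^2\{z(t_j),z(t_{j-1})\}}{t_j-t_{j-1}}\tag{2.9}$$
over the values at the knots, and join these values by geodesics. An end point without data takes the value of its neighbour. The criterion is continuous and strongly convex in the remaining values, so the minimiser exists and is unique.

The essential step is the choice of the $\rho_i$. For knots $s$ and $t$, put $c_{st}=1/|s-t|$ if they are adjacent and $c_{st}=0$ otherwise. Define
$$c(t)=\sum_sc_{st},\qquad\rho(t)=\sum_{i:x_i=t}\rho_i,\qquad(\Delta f)(t)=\sum_sc_{st}\{f(t)-f(s)\},$$
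$$\tau(t)=\tfrac12L\sum_sc_{st}(s-t)^2+\ell\,I(t=0\text{ or }t=1).$$
Regarding $\rho(\cdot)$ as a diagonal matrix, let
$$G=(\Delta+\rho)^{-1},\qquad\lambda_i=\rho_iG(x_i,x_i),\qquad r=(\Delta+\tfrac12\rho)^{-1}\tau.$$
The matrices being inverted are positive definite with nonpositive off-diagonal entries. Their inverses therefore have nonnegative entries, and $r>0$. For real responses $\hat m_1$ is a linear smoothing spline with nonnegative weights, and $\lambda_i$ is the leverage of $Y_i$. We choose the $\rho_i$ so that
$$r(x_i)^2=4\sigma_i^2\lambda_i,\qquad i=1,\dots,n.\tag{2.10}$$
The Appendix shows that a solution exists. It does not depend on $H$, on the responses or on $x$.

## 3. Local Properties

**Theorem 1.** *Assume (2.7) with $D=[0,1]$. In every separable Hadamard space, the estimator defined by (2.9) and (2.10) satisfies*
$$Ed^2\{\hat m_1(x),m(x)\}\le28\Lambda(x)\qquad\text{for all }x\in[0,1].$$

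We show first that $r^2$ bounds the risk, and then that $r^2\le28\Lambda$.

The following inequality, derived in the Appendix for any $k$, takes the place of a Taylor expansion. Let $y_0,y_1,\dots,y_N\in D$, $c_j\ge0$, $z\in H$ and $u=d\{z,m(y_0)\}$. Then
$$\sum_{j\ge1}c_j\big[d^2\{m(y_j),z\}-d^2\{m(y_j),m(y_0)\}\big]\ge u^2\sum_{j\ge1}c_j-2\tau_0u,\tag{3.1}$$
where $\tau_0=\ell|\sum_jc_j(y_j-y_0)|+\frac12L\sum_jc_j|y_j-y_0|^2$. For a knot $t$ and its neighbours, with coefficients $c_{st}$, we have $\tau_0=\tau(t)$.

Write $\hat m=\hat m_1$ and $u(t)=d\{\hat m(t),m(t)\}$. At a knot $t$, the value $\hat m(t)$ is the Fréchet mean of the responses at $t$ and the neighbouring values $\hat m(s)$, with weights proportional to $\rho_i$ and $c_{st}$. Apply (2.4) to this mean with $z=m(t)$, and add (3.1) with $z=\hat m(t)$. The four terms involving a neighbour $s$ sum to at most $2c_{st}u(s)u(t)$ by (2.3). Hence
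$$\{\rho(t)+2c(t)\}u(t)^2\le2u(t)\Big\{\sum_sc_{st}u(s)+\tau(t)\Big\}+\sum_{i:x_i=t}\rho_i\big[d^2\{Y_i,m(t)\}-d^2\{Y_i,\hat m(t)\}\big].\tag{3.2}$$

To bound the last term, replace $Y_i$ by an independent copy $Y_i'$ and call the new estimate $\tilde m$. By (2.5), the function $\delta=d(\hat m,\tilde m)$ satisfies
$$\{(\Delta+\rho)\delta\}(t)\le\rho_id(Y_i,Y_i')I(t=x_i).$$
Thus $\delta(t)\le\rho_iG(t,x_i)d(Y_i,Y_i')$. In particular $\hat m$ is Lipschitz in the data and has finite second moments. At $t=x_i$, exchangeability and (2.3) give
$$Ed^2\{Y_i',\hat m(t)\}-Ed^2\{Y_i,\hat m(t)\}\le E\{d(Y_i,Y_i')\delta(t)\}\le\lambda_iEd^2(Y_i,Y_i')\le4\sigma_i^2\lambda_i.$$
Since $Y_i'$ is independent of $\hat m$, (2.4) and (2.10) now yield
$$E\big[d^2\{Y_i,m(t)\}-d^2\{Y_i,\hat m(t)\}\big]\le r(t)^2-Eu(t)^2.$$

Put $q(t)=\{Eu(t)^2\}^{1/2}$. Taking expectations in (3.2) and using the Cauchy–Schwarz inequality, we obtain at every knot
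$$q\,\{(\Delta+\rho)q-\tau\}\le\tfrac12\rho r^2.$$
Wherever $q>r$, this implies $(\Delta+\frac12\rho)(q-r)\le0$. For $f=(q-r)_+$, the signs of the off-diagonal entries then give
$$f^{T}(\Delta+\tfrac12\rho)f\le f^{T}(\Delta+\tfrac12\rho)(q-r)\le0.$$
Hence $f=0$, and $q\le r$ at the knots.

Extend $r$ continuously to $[0,1]$ by requiring $r''=-L$ between knots. By (2.2), (2.6) and Minkowski's inequality,
$$Ed^2\{\hat m_1(x),m(x)\}\le r(x)^2,\qquad x\in[0,1].\tag{3.3}$$

It remains to compare $r$ with $\Lambda$. Both are continuous, so we may suppose that $x$ is not a knot. Let
$$g(y)=r(x)+r'(x)(y-x)-\tfrac12L(y-x)^2.$$
The Appendix shows that this parabola satisfies
$$g\le r,\qquad g/2\in\mathcal M(\mathbb R),\qquad\sum_i\lambda_i\,\frac{g_+(x_i)}{r(x_i)}\le6.\tag{3.4}$$
By (2.10) and (3.4),
$$\sum_i\frac{g_+(x_i)^2}{\sigma_i^2}\le\sum_i\frac{r(x_i)g_+(x_i)}{\sigma_i^2}=4\sum_i\lambda_i\frac{g_+(x_i)}{r(x_i)}\le24.$$
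For every probability vector $w$ it follows that
$$r(x)=g(x)\le2B(w)+\sum_iw_ig_+(x_i)\le2B(w)+\{24V(w)\}^{1/2}.$$
Thus $r(x)^2\le28\{B(w)^2+V(w)\}$, and Theorem 1 follows from (3.3).

## 4. A Lower Bound for All Estimators

A *line* in $H$ is an isometric copy of $\mathbb R$. Say that $H$ *branches with constant* $\kappa>0$ if there are lines $\gamma_+,\gamma_-:\mathbb R\to H$ that agree on $(-\infty,0]$ and satisfy the following for each $t>0$: the points $\gamma_+(t)$ and $\gamma_-(t)$ lie on a common line and are at least $2\kappa t$ apart.

A *tripod* consists of three half-lines joined at their origins, with the path metric. Any space containing a tripod isometrically branches with $\kappa=1$. This includes the space of unrooted phylogenetic trees with at least four leaves. Indeed, the three splits that separate $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ from the other leaves are pairwise incompatible, so their coordinate rays form a tripod.

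**Theorem 2.** *Assume (2.7), with any $k$. If $H$ branches with constant $\kappa$, then $R_H(x)\ge0.3\kappa^2\Lambda(x)$ for all $x\in D$.*

The vectors $\{g(x)-g(x_i)\}_{i\le n}$ with $g\in\mathcal M(\mathbb R)$ form a compact, convex, symmetric set. The minimax theorem therefore gives
$$\begin{aligned}\Lambda(x)^{1/2}&\le\min_w\{B(w)+V(w)^{1/2}\}\\&=\min_w\max_{g,\,|\xi|\le1}\sum_iw_i\{g(x)-g(x_i)+\sigma_i\xi_i\}\\&=\max_{g,\,|\xi|\le1}\min_i\{g(x)-g(x_i)+\sigma_i\xi_i\}.\end{aligned}$$
Take a maximising pair, and add a constant to $g$ so that $g(x)=\Lambda(x)^{1/2}$. Then $g(x_i)\le\sigma_i\xi_i$ for all $i$, so
$$\sum_ig_+(x_i)^2/\sigma_i^2\le1.\tag{4.1}$$

The maps $m_\pm=\gamma_\pm\circ g$ belong to $\mathcal M(H)$ and satisfy
$$d\{m_+(x_i),m_-(x_i)\}\le2g_+(x_i),\qquad d\{m_+(x),m_-(x)\}\ge2\kappa\Lambda(x)^{1/2}.$$
This explains the link with nonnegative weights. Their dual problem controls only the positive part of $g$, and branching makes the negative part common to the two hypotheses.

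For each $i$ choose a line through $m_+(x_i)$ and $m_-(x_i)$. Under hypothesis $\pm$, let $Y_i$ be normal on this line with centre $m_\pm(x_i)$ and variance $\sigma_i^2$. Projection onto a line does not increase distances, so the centre is the Fréchet mean in $H$.

By (4.1), the two joint laws are Gaussian shifts at standardised distance at most 2. The minimum of their densities therefore integrates to at least $2\Phi(-1)>0.3$, where $\Phi$ is the standard normal distribution function. For any value of an estimator, the two squared losses sum to at least $2\kappa^2\Lambda(x)$. The average of the two risks is thus at least $0.3\kappa^2\Lambda(x)$, which proves Theorem 2.

Together, the two theorems show that for $D=[0,1]$ and any $H$ containing a tripod,
$$0.3\Lambda(x)\le R_H(x)\le28\Lambda(x).\tag{4.2}$$
For phylogenetic trees the constants do not depend on the number of leaves.

## 5. A Modified Estimator for Trees

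Now let $k$ be arbitrary, and let $H$ be a metric tree, that is, a Hadamard space in which two points are joined by only one arc. Given weights $w$, such as beta kernel weights, we want an estimator that performs as well as those weights do for real data.

The weighted Fréchet mean of the responses does not achieve this, because of the stickiness described by Hotz et al. (2013). In a tripod with centre $o$, let $P_j$ be the point at distance 1 on leg $j$, and let $m(t)=[o,P_1]_t$. Put half of the design at 1, with responses equal to $P_1$. Put the other half at 0, with responses equal to $P_2$ or $P_3$ with equal probability. At $x=1/2$, equal weights have $B^2+V\le L^2/64+1/n$, which can be arbitrarily small. Yet the equally weighted mean is always $o$, at distance $1/2$ from $m(x)$.

We therefore average fitted values instead. Let $\gamma_{pq}$ be the unit speed geodesic from $p$ to $q$, held constant outside $[0,d(p,q)]$. A *ridge map* is a map $\gamma_{pq}\circ A$ with $A$ real and affine. Let $\mathcal R$ be the countable family of ridge maps for which $p,q$ lie in a fixed countable dense set and $A$ has rational coefficients.

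A *branch* at $z$ is a component of $H\setminus\{z\}$. For $q\ne z$, let $s(y;z,q)$ equal $d(y,z)$ if $y$ lies in the branch at $z$ containing $q$, and $-d(y,z)$ otherwise. Put
$$\eta=V(w)^{1/2},\qquad e_i=\tfrac32L|x_i-x|^2+\eta.$$
For $f,f'\in\mathcal R$, let $\mathcal I$ be the set of $i$ with $d\{f(x_i),f'(x_i)\}>2e_i$. For $i\in\mathcal I$, let $z_i$ be the point of $[f(x_i),f'(x_i)]$ at distance $e_i$ from $f(x_i)$. The evidence for $f'$ against $f$ is measured by
$$S(f,f')=\sum_{i\in\mathcal I}w_i\,s\{Y_i;z_i,f'(x_i)\}.\tag{5.1}$$
Let $\hat f$ be the first member of $\mathcal R$, in a fixed enumeration, that minimises $\sup_{f'}S(f,f')$ to within $\eta$. The modified estimator $\hat m_2(x)$ is the Fréchet mean of the $\hat f(x_i)$ with weights $w_i$.

**Theorem 3.** *There are absolute constants $C,c>0$ with the following properties.*

*(a) If (2.7) holds and $H$ is a metric tree, then for every $x\in D$ and every probability vector $w$,*
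$$Ed^2\{\hat m_2(x),m(x)\}\le C\{B(w)^2+kV(w)\}.$$
*In particular, $R_H(x)\le Ck\Lambda(x)$.*

*(b) For each $k$ there is a model satisfying (2.7), with $H$ a tripod, and a point $x$ at which*
$$R_H(x)\ge ck\Lambda(x).\tag{5.2}$$

Part (b) and the next three facts are derived in the Appendix. First, there is an $f^*\in\mathcal R$ with
$$d\{f^*(x_i),m(x_i)\}\le e_i\quad\text{for all }i.\tag{5.3}$$
Second, if $Y$ has Fréchet mean $\mu$, then
$$\begin{aligned}Es(Y;z,q)&\ge d(z,\mu)&&\text{if }\mu\text{ lies in the branch at }z\text{ containing }q,\\Es(Y;z,q)&\le0&&\text{otherwise.}\end{aligned}\tag{5.4}$$
Third, $Z=\sup_{f,f'\in\mathcal R}|S(f,f')-ES(f,f')|$ satisfies
$$EZ^2\le CkV(w).\tag{5.5}$$

In $S(f^*,f')$, every point of the branch at $z_i$ containing $f'(x_i)$ is farther than $e_i$ from $f^*(x_i)$. By (5.3) this branch does not contain $m(x_i)$, so $ES(f^*,f')\le0$.

In $S(f,f^*)$, we have $d\{z_i,f^*(x_i)\}>e_i$, so the branch containing $f^*(x_i)$ does contain $m(x_i)$. With $\bar e=\sum_iw_ie_i$, (5.4) gives
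$$ES(f,f^*)\ge\sum_iw_id\{f(x_i),f^*(x_i)\}-2\bar e.$$
Moreover $S(\hat f,f^*)\le\sup_{f'}S(f^*,f')+\eta\le Z+\eta$. Combining these bounds with (5.3), we obtain
$$\sum_iw_id\{\hat f(x_i),m(x_i)\}\le3\bar e+\eta+2Z.$$

The class $\mathcal M(\mathbb R)$ contains $\frac12L|\cdot-x|^2$ and all linear functions of slope $\ell$. Hence $\bar e\le3B(w)+\eta$, and $\tau_0\le2B(w)$ in (3.1) when $y_0=x$, $y_i=x_i$ and $c_i=w_i$. If $\bar m$ is the weighted Fréchet mean of the $m(x_i)$, then (2.4) and (3.1) with $z=\bar m$ give $d\{\bar m,m(x)\}\le\tau_0$. By (2.5),
$$d\{\hat m_2(x),m(x)\}\le11B(w)+4\eta+2Z.$$
Part (a) follows from (5.5).

## 6. Comparison with the Beta Kernel and Local Linear Smoothers

Take $D=[0,1]$, $x_i=i/n$ and $\sigma_i=\sigma$, with $\ell,L,\sigma$ fixed, and let $H$ contain a tripod. Put $\bar x=\min(x,1-x)$. Evaluating $\Lambda$ in (4.2), as is done in the Appendix, gives uniformly in $x$
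$$R_H(x)\asymp\Lambda(x)\asymp\begin{cases}n^{-2/3},&\bar x\le n^{-1/3},\\(n\bar x)^{-1},&n^{-1/3}\le\bar x\le n^{-1/5},\\n^{-4/5},&\bar x\ge n^{-1/5}.\end{cases}\tag{6.1}$$

The beta kernel weights of Chen (2000, equation (2.2)), with bandwidth $b$, have $B(w)=O(b+n^{-1})$. By equation (3.6) of that paper, $V(w)$ is of order $n^{-1}b^{-1/2}$ at a fixed interior point and $n^{-1}b^{-1}$ at an end point. Taking $b\asymp n^{-2/5}$ and $b\asymp n^{-1/3}$ respectively gives the orders in (6.1). Thus in a metric tree containing a tripod, $\hat m_2$ with beta kernel weights is rate optimal among all estimators at every fixed $x$, including 0 and 1.

For real responses the local linear smoother attains $n^{-4/5}$ at the end points, so Theorem 2 would fail without a condition such as branching. By (6.1), no estimator attains that end point rate over the model (2.7) once $H$ contains a tripod. This does not conflict with results that assume smooth conditional distributions, since the laws used in Section 4 change abruptly where $g$ changes sign.

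Some limitations remain. Both estimators are tuned with known constants, and we give no algorithm for solving (2.10) or computing $\hat f$. The constants in (4.2) have not been optimised. For $k\ge2$ the upper bound is proved only for metric trees.

## Appendix

**Derivation of (2.10).**

We apply the Poincaré–Miranda theorem to the continuous functions $F_i=4\sigma_i^2\lambda_i-r(x_i)^2$ of $(\rho_1,\dots,\rho_n)\in[\varepsilon,M]^n$. It gives a common zero provided $F_i>0$ when $\rho_i=M$ and $F_i<0$ when $\rho_i=\varepsilon$.

Let $c^*=\max_tc(t)$. Positive definiteness gives $G(t,t)\ge1/(nM+c^*)$. Summing the equations that define $r$ gives $\frac12\sum_t\rho(t)r(t)=L+2\ell$. So when $\rho_i=M$,
$$\lambda_i\ge M/(nM+c^*),\qquad r(x_i)\le2(L+2\ell)/M.$$
Thus $F_i>0$ for large $M$. Fix such an $M$. Since $(\Delta+\frac12\rho)^{-1}-G$ is positive semidefinite, $r(t)\ge G(t,t)\tau(t)$. So when $\rho_i=\varepsilon$,
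$$F_i\le G(x_i,x_i)\{4\sigma_i^2\varepsilon-\tau(x_i)^2/(nM+c^*)\},$$
which is negative for small $\varepsilon$.

**Derivation of (3.1).**

We may assume $\sum_jc_j=1$. Let $g=d\{m(\cdot),z\}$. By (2.2) and (2.6), $g$ is $\ell$-Lipschitz and $g+\frac12L|\cdot-y_0|^2$ is convex. Put $v_j=y_j-y_0$ and $p_j=[m(y_0),m(y_j)]_t$. By (2.6) and Jensen's inequality,
$$\begin{aligned}\sum_jc_jd(p_j,z)&\ge\sum_jc_j\{g(y_0+tv_j)-\tfrac12Lt(1-t)|v_j|^2\}\\&\ge g\Big(y_0+t\sum_jc_jv_j\Big)-\tfrac12Lt\sum_jc_j|v_j|^2\ge u-t\tau_0.\end{aligned}$$
As $a^2\ge2ua-u^2$ for all real $a$, it follows that $\sum_jc_jd^2(p_j,z)\ge u^2-2t\tau_0u$. By (2.1) the same sum is at most
$$(1-t)u^2+t\sum_jc_j\big[d^2\{m(y_j),z\}-(1-t)d^2\{m(y_j),m(y_0)\}\big].$$
Subtract $(1-t)u^2$, divide by $t$ and let $t\downarrow0$.

**Derivation of (3.4).**

Set $r'(0-)=-\ell$ and $r'(1+)=\ell$. Because $r''=-L$ between knots, the equation $(\Delta+\frac12\rho)r=\tau$ says that
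$$r'(t+)-r'(t-)=\tfrac12\rho(t)r(t)\quad\text{at every knot }t.\tag{A.1}$$
Hence $r'(y)+Ly$ is nondecreasing, with values in $[-\ell,\ell+L]$. It follows that $g\le r$ and $|g'|\le\ell+L\le2\ell$. This gives the first two claims.

Let $[\alpha,\beta]$ be the closure of $\{y\in[0,1]:g(y)>0\}$. Put $\phi=g_+/r$, so that $0\le\phi\le1$ and $\phi(x)=1$. Give the Sobolev space $W^{1,2}[0,1]$ the squared Hilbert norm
$$Q(f)=\int_0^1f'^2+\sum_i\rho_if(x_i)^2.$$
Linear interpolation minimises the integral for given values at the knots. Hence $G(t,t)=\sup_ff(t)^2/Q(f)$ at each knot.

Let $G_0(t)$ be the same supremum over the subspace where $f(\alpha)=f(\beta)=0$. Let $f_1,f_2$ be an orthonormal basis of its orthogonal complement. Then $G(t,t)=G_0(t)+f_1(t)^2+f_2(t)^2$. Since $\sum_i\rho_if_j(x_i)^2\le1$ for $j=1,2$,
$$\sum_i\lambda_i\phi(x_i)\le2+\sum_{\alpha<x_i<\beta}\rho_i\phi(x_i)G_0(x_i).\tag{A.2}$$

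For $f$ in the subspace, make Jacobi's substitution $f=r\chi$. Then $f'^2=r^2\chi'^2+r'(r\chi^2)'$. Integration by parts and (A.1) give
$$\int_\alpha^\beta f'^2=\int_\alpha^\beta r^2\chi'^2+L\int_\alpha^\beta r\chi^2-\tfrac12\sum_{\alpha<x_i<\beta}\rho_if(x_i)^2.$$
So $Q(f)\ge\int_\alpha^\beta r^2\chi'^2$. As $\chi(\beta)=0$, the Cauchy–Schwarz inequality yields
$$G_0(t)\le r(t)^2\int_t^\beta r^{-2},\qquad\alpha<t<\beta.$$

On $(\alpha,\beta)$ let $W=gr'-rg'=-r^2\phi'$. This function vanishes at $x$. It has derivative $L(r-g)\ge0$ between knots and jumps by $\frac12\rho rg$ at each knot. Thus, for almost every $y\in(x,\beta)$,
$$2W(y)\ge\sum_{x<x_i<y}\rho_ir(x_i)g(x_i).$$
Consequently
$$\sum_{x<x_i<\beta}\rho_i\phi(x_i)G_0(x_i)\le\sum_{x<x_i<\beta}\rho_ir(x_i)g(x_i)\int_{x_i}^\beta r^{-2}\le2\int_x^\beta\frac{W}{r^2}=2\{\phi(x)-\phi(\beta)\}\le2.$$
By symmetry the sum over $\alpha<x_i<x$ is also at most 2. Substitution in (A.2) gives the third claim.

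**Derivation of (5.2).**

Identify legs 1 and 2 of the tripod with the positive and negative half-lines of $\mathbb R$. A law $p=(p_1,p_2,p_3)$ on $\{P_1,P_2,P_3\}$ has variance at most 1. Its Fréchet mean $\mu(p)$ is $2p_1-1$ if $p_1>\frac12$, and $-(2p_2-1)$ if $p_2>\frac12$.

Call a pair $(p,p')$ with positive entries *balanced* if $p_1=p_2'>\frac12$ or $p_2=p_1'>\frac12$. For such a pair, $\mu(p)+\mu(p')=0$.

The matrices $pp'^T$ of balanced pairs span all $3\times3$ matrices. To see this, suppose that $p^TMp'$ vanishes on all balanced pairs. As a polynomial in $(p_1,p_2,p_1',p_2')$ it is then divisible by $(p_1-p_2')(p_2-p_1')$. Its degree in $(p_1,p_2)$ is at most one, so it is zero and $M=0$.

Choose nine balanced pairs whose matrices form a basis, and let $\Pi$ be the average of these matrices. For small $\theta>0$, perturb each $p$ by $O(\theta)$ so that $\mu(p)+\mu(p')=2\theta$. By continuity the perturbed matrices still form a basis, in which $\Pi$ has positive coordinates. These coordinates sum to one, because the entries of each matrix do. Fix such a $\theta$, which is an absolute constant. For each $\vartheta\in\{0,\theta\}$, the same joint law $\Pi$ is now a mixture of product laws with $\mu(p)+\mu(p')=2\vartheta$.

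Let $D$ be the unit ball, $x=0$, $\sigma_i=1$, $\ell=2k^{1/2}$ and $L=k^{-1/2}$. Take as design the $k$ coordinate unit vectors and their negatives. Given $\vartheta$, draw $k$ independent pairs $(p^{(j)},p'^{(j)})$ from the corresponding mixing distribution. Use the $j$th pair as the laws of the responses at the $j$th unit vector and its negative. The means are the values of
$$m(y)=\vartheta+\tfrac12\sum_j\{\mu(p^{(j)})-\mu(p'^{(j)})\}y_j,$$
which belongs to $\mathcal M(H)$. The data have marginal law $\Pi^{\otimes k}$ for both values of $\vartheta=m(0)$, so $R_H(0)\ge\theta^2/4$. Equal weights give $\Lambda(0)\le L^2/4+1/(2k)\le1/k$.

**Derivation of (5.3).**

By Rademacher's theorem there are interior points $x'$ of $D$, arbitrarily close to $x$, at which all the functions $d\{m(\cdot),m(x_i)\}$ are differentiable. Put $o=m(x')$ and $\epsilon(y)=\frac12L|y-x'|^2$. It suffices to find a ridge map $f$ with $d\{f(x_i),m(x_i)\}\le3\epsilon(x_i)$ for all $i$. The margin $\eta>0$ then absorbs the change from $x'$ to $x$ and the approximation of $f$ within $\mathcal R$.

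Call a branch $U$ at $o$ *occupied* if it contains some $m(x_i)$. For $p,p'\in U$, the function $d(\cdot,p)-d(\cdot,p')$ is constant near $o$. So for occupied $U$, all the functions $d\{m(\cdot),p\}$ with $p\in U$ have a common gradient $-a_U$ at $x'$. Let $A_U(y)=a_U^T(y-x')$. Then
$$|d\{o,m(y)\}-A_U(y)|\le\epsilon(y)\quad\text{whenever }m(y)\in U\cup\{o\}.\tag{A.3}$$
Indeed, by (2.6) the point $m\{x'+t(y-x')\}$ is within $t\epsilon(y)$ of $[o,m(y)]_t$. Differentiate its distance to $p$ at $t=0$, taking $p=m(y)$ if $m(y)\in U$ and any $p\in U$ otherwise.

If $p$ and $p'$ lie in distinct occupied branches $U$ and $U'$, then $d\{m(\cdot),p\}+d\{m(\cdot),p'\}$ is minimal at $x'$. Hence $a_U+a_{U'}=0$. If three or more branches are occupied, all the $a_U$ vanish, and the constant map $o$ will do by (A.3). The same map works if no branch is occupied. So assume that one or two are occupied.

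For occupied $U$, let $x_j$ maximise $A_U-\epsilon$ among the design points mapped into $U$, and put $p_U=m(x_j)$. Suppose $m(x_i)\in U$, and let $z\in U$ be the last common point of $[o,m(x_i)]$ and $[o,p_U]$. It lies on $[m(x_i),m(x_j)]$, so by continuity $z=m(y)$ for some $y$ on the segment from $x_i$ to $x_j$. By (A.3) and the concavity of $A_U-\epsilon$,
$$d(o,z)\ge(A_U-\epsilon)(y)\ge(A_U-\epsilon)(x_i).$$
Hence the point of $[o,p_U]$ at distance $s_i=(A_U-\epsilon)_+(x_i)$ from $o$ also lies on $[o,m(x_i)]$. By (A.3) it is within $2\epsilon(x_i)$ of $m(x_i)$, and $|s_i-A_U(x_i)|\le\epsilon(x_i)$. Both bounds also hold, with $s_i=0$, when $m(x_i)=o$.

Let $p=p_{U'}$ if there is a second occupied branch $U'$, and $p=o$ otherwise. Since $A_{U'}=-A_U$, the map $f(y)=\gamma_{pp_U}\{d(p,o)+A_U(y)\}$ has the required property.

**Derivation of (5.4).**

Let $F=Ed^2(Y,\cdot)$. By dominated convergence, the right derivative $F'$ of $F$ at $z$, at unit speed towards $q$, equals $-2Es(Y;z,q)$.

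Suppose $\mu$ lies in the branch containing $q$, and let $\delta=d(z,\mu)$. The geodesics $[z,\mu]$ and $[z,q]$ share an initial segment, so (2.1) gives $F(\mu)\ge F(z)+F'\delta+\delta^2$. Also $F(z)\ge F(\mu)+\delta^2$ by (2.4). Hence $F'\le-2\delta$.

Otherwise $z\in[\mu,q]$. Along this geodesic $F$ is convex and minimal at $\mu$, so $F'\ge0$.

**Derivation of (5.5).**

Here $C$ denotes absolute constants. For each pair $f,f'$ define
$$\psi(i,y)=w_iI(i\in\mathcal I)\big[s\{y;z_i,f'(x_i)\}-s\{m(x_i);z_i,f'(x_i)\}\big].$$
Then $S-ES=\sum_i\{\psi(i,Y_i)-E\psi(i,Y_i)\}$. As $s$ is 1-Lipschitz in its first argument, this class has envelope $\Psi(i,y)=w_id\{y,m(x_i)\}$.

We claim that its subgraphs have Vapnik–Chervonenkis dimension at most $Ck$. Fix $N$ triples $(i,y,v)$ with $v$ real. The points $y$ and $m(x_i)$ that occur span a tree with at most $4N$ edges. Attach the four end points of $f$ and $f'$ one at a time. Each attachment is described by an edge, a position on that edge and the length of a new edge, with zero lengths allowed. There are at most $(4N+6)^4$ choices of edges. For each choice, all mutual distances are affine in eight real parameters. With the coefficients of the two affine functions there are $K=2k+10$ parameters in all.

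In a tree, for $0\le t\le d(p,q)$,
$$d\{\gamma_{pq}(t),y\}=\max\{d(p,y)-t,\ d(q,y)-d(p,q)+t\}.$$
Also, $y$ lies in the branch at $z$ containing $q$ exactly when $d(y,q)<d(y,z)+d(z,q)$. A bounded number of uses of these rules evaluates $\psi(i,y)$. So whether $\psi(i,y)>v$ is decided by the signs of at most $C$ affine functions of the parameters.

A family of $M\ge K$ affine functions on $\mathbb R^K$ has at most $\sum_{j\le K}2^j\binom Mj\le(2eM/K)^K$ sign patterns. Shattering $N\ge K$ triples therefore requires $2^N\le(4N+6)^4(CN/K)^K$. This forces $N\le Ck$, as claimed.

By Theorem 2.6.7 of van der Vaart and Wellner (1996), for $0<\varepsilon<1$ the vectors $\{\psi(i,Y_i)\}_{i\le n}$ can be covered by $(C/\varepsilon)^{Ck}$ Euclidean balls of radius $\varepsilon\{\sum_i\Psi(i,Y_i)^2\}^{1/2}$. The class contains zero. Symmetrisation, followed by Dudley's entropy bound conditionally on the data (Sections 2.2 and 2.3 of the same book), gives
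$$EZ^2\le Ck\,E\sum_i\Psi(i,Y_i)^2\le CkV(w).$$

**Derivation of (6.1).**

By (4.2) it suffices to evaluate $\Lambda$. We treat $x\le\frac12$, the other half being similar. Let $h$ be the median of $n^{-1/3}$, $x$ and $n^{-1/5}$. The claim is that $\Lambda(x)\asymp(nh)^{-1}$.

Equal weights on the design points within $h$ of $x$ have $V=O\{(nh)^{-1}\}$. Their bias is $O(h^2+n^{-1})$ if $h\le x$. Otherwise $h=n^{-1/3}$ and the bias is $O(h)$. In both cases $B^2=O\{(nh)^{-1}\}$.

Conversely, for $g\in\mathcal M(\mathbb R)$ with $g(x)>0$, the inequality $g(x)\le B(w)+\sum_iw_ig_+(x_i)$ implies
$$\Lambda(x)\ge g(x)^2\Big/\Big\{1+\sigma^{-2}\sum_ig_+(x_i)^2\Big\}.$$
Take
$$g(y)=c(nh)^{-1/2}\times\begin{cases}1-(y-x)^2/h^2,&x\ge n^{-1/5},\\1-(y-x)/h,&x<n^{-1/5}.\end{cases}$$
For a small fixed $c>0$ we have $g\in\mathcal M(\mathbb R)$. It is positive at $O(nh)$ design points and is at most $2c(nh)^{-1/2}$ there. The denominator is therefore bounded, which completes the derivation.
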